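\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,tikz}
\usetikzlibrary{arrows.meta}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\indep}{\mathrel{\perp\!\!\!\perp}}
\newcommand{\mC}{\mathbf{C}}
\newcommand{\mI}{\mathbf{I}}
\newcommand{\mJ}{\mathbf{J}}
\newcommand{\mK}{\mathbf{K}}
\newcommand{\mL}{\mathbf{L}}
\newcommand{\mN}{\mathbf{N}}
\newcommand{\mR}{\mathbf{R}}
\newcommand{\mV}{\mathbf{V}}
\newcommand{\mW}{\mathbf{W}}
\newcommand{\mY}{\mathbf{Y}}
\newcommand{\mZ}{\mathbf{Z}}
\newcommand{\mi}{\mathbf{i}}
\newcommand{\mj}{\mathbf{j}}
\newcommand{\mv}{\mathbf{v}}
\newcommand{\mw}{\mathbf{w}}
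\newcommand{\my}{\mathbf{y}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\DI}{\cD_{\overline{\mI}}}
\newcommand{\DJbar}{\cD_{\overline{\mJ}}}
\newcommand{\Aug}{\mathrm{Aug}}
\newcommand{\Twin}{\mathrm{Twin}}
\newcommand{\MAG}{\mathrm{MAG}}
\newcommand{\Req}{\mathrm{Req}}

\title{Characterization of Markov Equivalence under Hard Interventions:\\
A Correction and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Experiments can distinguish two causal graphs only if the graphs constrain the
experimental distributions differently. For hard interventions with latent
variables, the main theorem of Zhou, Elahi and Kocaoglu (2025) states that two
graphs are $\cI$-Markov equivalent exactly when their twin augmented MAGs share
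their skeletons, unshielded colliders and colliders on common discriminating
paths. This statement cannot be proved as it stands: we refute its ``only if''
direction with four observed variables. We prove its ``if'' direction as stated.
We then change one thing, the rule that decides which variables are joined to
the auxiliary node, and prove both directions for all causal graphs and all
families of targets. For nested targets the change has no effect, so there we
obtain the original statement in full. The proof is short. Its main step splices
two open walks, and the distributions needed for necessity are obtained without
any computation.
\end{abstract}

\section{Introduction}

Data seldom determine a causal graph, even when some of the data come from
experiments. A theory of causal discovery therefore has to say which graphs
remain indistinguishable. With latent confounders and hard interventions this is
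delicate, because each experiment deletes its own edges, and a comparison of two
experiments involves two different graphs.

Zhou, Elahi and Kocaoglu~\cite{zhou} handle a pair of targets $\mI,\mJ$ by
placing the two post-intervention graphs side by side and linking them through an
auxiliary node $F$. The do-calculus equates the conditional distributions of $Y$
given $\mW$ in the two experiments when $\mW$, together with the respective
target, separates $F$ from $Y$ on both sides. Their twin augmented MAG leaves $F$
and $Y$ non-adjacent when \emph{each side has a separating set}. An equality of
distributions, however, needs \emph{one set that works on both sides}.

These requirements differ. Take $X_1\to X_2\to X_3\to X_4$ with
$X_1\leftrightarrow X_2\leftrightarrow X_4$, and compare $do(x_1)$ with
$do(x_3)$. To separate $F$ from $X_4$, one must condition on $X_2$ in the first
experiment and must not condition on it in the second. The twin augmented MAG
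then lacks an edge whose absence no invariance reflects. A variant of this graph
refutes the characterization in~\cite[Theorem~4.7]{zhou}.

Asking for a common separating set repairs the theorem and also simplifies its
proof. The argument in~\cite{zhou} uses a lemma on unions of minimal separating
sets (the step that fails), a case analysis of colliders according to the
position of $F$, and a covariance computation for a mixture of Gaussian models.
We need none of these, and we use no result of~\cite{zhou}. The contributions are
the following.
\begin{itemize}
\item We show that the criterion of~\cite{zhou} is not necessary, with or without
observational data (Proposition~\ref{prop:counter}).
\item We prove that it is sufficient, and that the corrected criterion is
necessary and sufficient, with no restriction on the graphs or the targets
(Theorem~\ref{thm:main}).
\item We deduce the original statement for nested targets and for graphs without
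latent variables (Corollary~\ref{cor:nested}).
\end{itemize}

\textbf{Outline of the paper:} Section~\ref{sec:background} states the four
classical facts that we use. Section~\ref{sec:do} expresses the constraints
between experiments through walks. Section~\ref{sec:imec} contains the splicing
lemma, the theorem and the counterexample, and Section~\ref{sec:conclusion}
concludes. Proofs not given on the spot are in Appendix~\ref{app:proofs}.
Appendix~\ref{app:discussion} discusses conventions.

\section{Background and Related Works}
\label{sec:background}

\textbf{Causal Bayesian networks:} A causal graph $\cD$ is a finite directed
acyclic graph (DAG) on observed nodes $\mV$ and latent nodes $\mL$. In a causal
graph, $X\leftrightarrow Y$ abbreviates a parentless latent node with children
$X$ and $Y$. A \emph{walk} may repeat nodes and edges. An interior occurrence of
a node is a \emph{collider} if both neighboring edges point into it. A walk is
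\emph{open given} $\mC$ if its colliders are in $\mC$ and its other interior
occurrences are not.
\begin{enumerate}[label=(F\arabic*)]
\item For disjoint $\mY,\mZ,\mC$, the d-separation $\mY\indep\mZ\mid\mC$ holds if
and only if no walk from $\mY$ to $\mZ$ is open given $\mC$~\cite{shachter}. In
particular, adding to $\mC$ a parentless node outside $\mY\cup\mZ$ preserves a
separation.
\item If a distribution factorizes over a DAG, every d-separation is a
conditional independence~\cite{gvp}. Every DAG has a strictly positive
distribution on binary variables that factorizes over it and is \emph{faithful},
meaning that it has no other conditional independences~\cite{meek}.
\end{enumerate}

\textbf{Ancestral graphs:} A graph with directed and bidirected edges is
\emph{ancestral} if no edge has an arrowhead at an ancestor of its other
endpoint. Every node counts as its own ancestor. A path is \emph{inducing} if its
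observed interior nodes are colliders and its colliders are ancestors of its
endpoints. A maximal ancestral graph (MAG) is an ancestral graph in which the
endpoints of every inducing path are adjacent. A path \emph{m-connects} given
$\mC$ if its non-colliders are outside $\mC$ and its colliders are ancestors of
$\mC$, and m-separation is the absence of such a path. Consider a path
\begin{equation}\label{eq:disc}
\langle X,Q_1,\dots,Q_k,B,Y\rangle
\end{equation}
with $X,Y$ non-adjacent and each $Q_t$ a collider on the path and a parent of
$Y$. It is an \emph{unshielded triple} if $k=0$, and a \emph{discriminating path}
for $B$ if $k\geq1$.
\begin{enumerate}[label=(F\arabic*),start=3]
\item For a DAG $\cG$ with latent nodes, $\MAG(\cG)$ joins two observed nodes if
no set of other observed nodes separates them, or equivalently if an inducing
path connects them. The edge has a tail at an endpoint that is an ancestor of the
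other, and an arrowhead otherwise. This graph is a MAG, and its m-separations are
the d-separations of $\cG$ among observed nodes~\cite{rs}.
\item Two MAGs on the same nodes have the same m-separations if and only if they
satisfy the \emph{three conditions}: equal skeletons, equal unshielded colliders,
and equal collider status of $B$ on each path that discriminates $B$ in
both~\cite{sr}.
\end{enumerate}

\textbf{Related works:} Interventional equivalence without latent variables was
characterized by Hauser and B\"uhlmann~\cite{hb} and Yang et al.~\cite{yang}.
Kocaoglu et al.~\cite{koc} treated soft interventions with latent variables
through MAGs of augmented graphs; see also Solus~\cite{solus}. We keep their plan
of comparing MAGs through testable separations. The closest work is~\cite{zhou},
to which the equivalence notion, the twin construction and the form of the
theorem are due. Its Algorithm~3 already searches for a common conditioning set.
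More recently, Hou et al.~\cite{hou} studied single-target soft interventions
under selection, and Liu et al.~\cite{liu} studied local discovery from hard
interventions with unknown targets. We know of no other proof or correction of
the theorem of~\cite{zhou}.

Several of our devices are classical. Requisite nodes, detected by attaching a
dummy parent, come from Geiger et al.~\cite{gvp} and Shachter~\cite{shachter}.
Our two-model argument in Appendix~\ref{app:constraints} adapts their usual
interpretation as the nodes whose mechanisms can affect a query
(see~\cite{hammond}). Deriving the do-calculus from an $F$ node is due to
Pearl~\cite{pearl}. Reading the status of $B$ in~\eqref{eq:disc} from a
separating set is standard~\cite{ars}.

\textbf{Notations:} Bold letters denote sets, and $\cI\subseteq2^{\mV}$ is the
family of targets. An overline in a subscript of $\cD$ deletes the edges into a
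set, and an underline deletes the edges out of it. For $\mI,\mJ\in\cI$ and
$\mW\subseteq\mV$, put
\[
\mK=\mI\,\Delta\,\mJ,\qquad
\mW_\mJ=(\mJ\setminus\mI)\cap\mW,\qquad
\mR_\mJ=(\mJ\setminus\mI)\setminus\mW,
\]
and let $\mR_\mJ(\mW)$ consist of the members of $\mR_\mJ$ that are not ancestors
of $\mW$ in $\DI$. We allow $\mI=\mJ$, so that a family with one target is
covered. Within a formula, $\my,\mw,\mi,\mj$ are restrictions of a single
assignment $\mv$ to $\mV$.

\section{Comparing Experiments through Open Walks}
\label{sec:do}

We first recall the equivalence notion of~\cite[Definitions~4.1 and~4.2]{zhou}.
A \emph{query} for $(\mI,\mJ)$ is a pair $(\mY\mid\mW)$ of subsets of $\mV$ with
$\mY$ disjoint from $\mW\cup\mI\cup\mJ$. It is \emph{invariant} in $\cD$ if
\begin{equation}\label{eq:do}
(\mY\indep\mR_\mJ\mid\mW\cup\mI)_{\cD_{\overline{\mI\cup\mR_\mJ(\mW)}}}
\quad\text{and}\quad
(\mY\indep\mW_\mJ\mid(\mW\setminus\mW_\mJ)\cup\mI)_{\cD_{\overline{\mI},\underline{\mW_\mJ}}},
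\end{equation}
and the same two statements hold with $\mI$ and $\mJ$ exchanged.

\begin{definition}[$\cI$-Markov equivalence]\label{def:markov}
The graph $\cD$ \emph{imposes} the following constraints on a tuple
$(P_\mI)_{\mI\in\cI}$ of densities over $\mV$:
\begin{enumerate}
\item $\mY$ and $\mZ$ are independent given $\mW$ under $P_\mI$, whenever
$\mY,\mZ,\mW\subseteq\mV$ are disjoint, their union contains $\mI$, and
$(\mY\indep\mZ\mid\mW)_{\DI}$;
\item $P_\mI(\my\mid\mw,\mi)=P_\mJ(\my\mid\mw,\mj)$, whenever $(\mY\mid\mW)$ is
an invariant query for $(\mI,\mJ)$.
\end{enumerate}
The tuples obeying them form $\cP_\cI(\cD,\mV)$. Two graphs are
\emph{$\cI$-Markov equivalent} if $\cP_\cI(\cD_1,\mV)=\cP_\cI(\cD_2,\mV)$.
\end{definition}

We display the values assigned to the targets, which the notation of~\cite{zhou}
suppresses (see Appendix~\ref{app:discussion}). The next definition replaces the
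four mutilated graphs in the notion of invariance by one kind of walk.

\begin{definition}[Routes]
An \emph{$\mI$-route} for a query $(\mY\mid\mW)$ is a walk, open given
$\mW\cup\mI$, that consists of an edge $F\to S$ from a new node $F$ followed by a
walk in $\DI$ from $S$ to $\mY$, possibly of length zero. We say that it
\emph{enters at} $S$. The set of nodes at which $\mI$-routes enter is
$\Req_\mI(\mY\mid\mW)$. A node is \emph{requisite} for the query if it lies in
$\Req_\mI(\mY\mid\mW)\cup\Req_\mJ(\mY\mid\mW)$.
\end{definition}

\begin{lemma}\label{lem:route}
Every node $T\neq F$ of an $\mI$-route for $(\mY\mid\mW)$ lies outside $\mI$, is
an ancestor of $\mW\cup\mY$, and is requisite.
\end{lemma}
\begin{proof}
A node of $\mI$ could occur only as a collider, and $\DI$ has no edge into $\mI$.
From a non-collider, follow the arrows along the route. They cannot lead to $F$,
so they lead to a collider, which is in $\mW$, or to the last node. Finally, if
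the edge before $T$ points into $T$, replace the part up to $T$ by $F\to T$.
Otherwise that part ends in $C\leftarrow\cdots\leftarrow T$ with $C$ a collider,
and we replace it by $F\to T\to\cdots\to C\leftarrow\cdots\leftarrow T$. Either
way we obtain a route entering at $T$.
\end{proof}

\begin{proposition}\label{prop:req}
A query is invariant if and only if no node of $\mK$ is requisite for it.
\end{proposition}

This is the walk form of the $F$-node criterion
of~\cite[Proposition~4.4]{zhou}, and we prove it afresh. The next proposition
removes probability from the problem.

\begin{proposition}\label{prop:constraints}
Two causal graphs are $\cI$-Markov equivalent if and only if they impose the same
list of constraints.
\end{proposition}

\section{The \texorpdfstring{$\cI$}{I}-Markov Equivalence Class}
\label{sec:imec}

Fix $\mI,\mJ\in\cI$. We drop the pair and the graph from the notation when they
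are clear. For $\mN\subseteq\mV$, let $\Aug^{\mN}$ consist of disjoint copies of
$\DI$ and $\DJbar$, marked by superscripts $(\mI)$ and $(\mJ)$, and an observed
node $F$ with an edge into both copies of each member of $\mN$. The augmented
pair graph of~\cite{zhou} is $\Aug^{\mK}$.

\begin{definition}[Twin augmented MAG, original and corrected]\label{def:twin}
The graph $\Twin_{(\mI,\mJ)}(\cD)$ of~\cite[Definition~4.5]{zhou} is obtained
from $\MAG(\Aug^{\mK})$ by drawing edges from $F$ into both copies of $S$
whenever $F$ is adjacent to one of them. The \emph{corrected} graph is
$\Twin^*_{(\mI,\mJ)}(\cD)=\MAG(\Aug^{\mK^*})$, where
\[
\mK^*=\mK\cup\{S\in\mV\setminus(\mI\cup\mJ):
\text{no query }(S\mid\mW)\text{ is invariant}\}.
\]
\end{definition}

The main step of the proof is that enlarging $\mK$ to $\mK^*$ destroys no
invariance.

\begin{lemma}[Splicing]\label{lem:splice}
If $(\mY\mid\mW)$ is invariant, then no node of $\mK^*$ is requisite for it.
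\end{lemma}
\begin{proof}
Let $\pi$ be a route entering at $S\in\mV$, say an $\mI$-route. By
Lemma~\ref{lem:route} and Proposition~\ref{prop:req}, $\pi$ avoids
$\mI\cup\mK=\mI\cup\mJ$. Hence it is also a $\mJ$-route. Fix a topological order
of $\cD$, and let $\mW'$ consist of the members of $\mW$ that precede $S$. We
show that $(S\mid\mW')$ is invariant, which gives $S\notin\mK^*$.

Otherwise some $\mI$-route or $\mJ$-route $\rho$ for $(S\mid\mW')$ enters at a
node of $\mK$. Stop $\rho$ at its first visit to $S$. Its interior nodes are
ancestors of $\mW'\cup\{S\}$, so they all precede $S$. Therefore $\rho$ stays
open when $\mW'$ is enlarged to $\mW$, and its last edge points into $S$. Now
substitute $\rho$ for the first edge $F\to S$ of $\pi$. The result is a route for
$(\mY\mid\mW)$ entering at a node of $\mK$, contrary to
Proposition~\ref{prop:req}.
\end{proof}

It follows that both twin graphs encode the constraints imposed by $\cD$.

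\begin{lemma}\label{lem:encode}
As edge sets, $\MAG(\Aug^{\mK})\subseteq\Twin\subseteq\Twin^*$. The three graphs
differ only in edges out of $F$, and the neighbors of $F$ in $\Twin^*$ are the
copies of $\mK^*$. Each of the three is a MAG $\cM$ with these properties:
\begin{enumerate}[label=(\alph*)]
\item for disjoint $\mY,\mZ,\mW\subseteq\mV$, we have
$(\mY\indep\mZ\mid\mW)_{\DI}$ if and only if
$(\mY^{(\mI)}\indep\mZ^{(\mI)}\mid\mW^{(\mI)},F)_{\cM}$, and likewise for $\mJ$;
\item a query $(\mY\mid\mW)$ is invariant if and only if $\cM$ satisfies
\begin{equation}\label{eq:F}
F\indep\mY^{(\mI)}\mid(\mW\cup\mI)^{(\mI)}
\quad\text{and}\quad
F\indep\mY^{(\mJ)}\mid(\mW\cup\mJ)^{(\mJ)}.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{theorem}\label{thm:main}
Let $\cD_1,\cD_2$ be causal graphs with observed nodes $\mV$ and arbitrary latent
nodes, and let $\cI\subseteq2^{\mV}$.
\begin{enumerate}
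\item $\cD_1$ and $\cD_2$ are $\cI$-Markov equivalent if and only if
$\Twin^*_{(\mI,\mJ)}(\cD_1)$ and $\Twin^*_{(\mI,\mJ)}(\cD_2)$ satisfy the three
conditions for all $\mI,\mJ\in\cI$.
\item If $\Twin_{(\mI,\mJ)}(\cD_1)$ and $\Twin_{(\mI,\mJ)}(\cD_2)$ satisfy the
three conditions for all $\mI,\mJ\in\cI$, then $\cD_1$ and $\cD_2$ are
$\cI$-Markov equivalent.
\end{enumerate}
\end{theorem}

Theorem~4.7 of~\cite{zhou} asserts part~2 together with its converse. By part~1,
the converse holds whenever the two twin constructions agree on both graphs.

\begin{corollary}\label{cor:nested}
If $\mI\subseteq\mJ$, or if $\cD$ has no latent nodes, then $\Twin=\Twin^*$.
Hence the statement of~\cite[Theorem~4.7]{zhou} is true when $\cI$ is totally
ordered by inclusion, and also when neither graph has latent nodes.
\end{corollary}

In general the converse is false. Figure~\ref{fig:counter} shows the example.

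\begin{proposition}\label{prop:counter}
Let $\cD_1$ consist of $X_1\to X_2\to X_3\to X_4$, $X_1\leftrightarrow X_2$,
$X_1\leftrightarrow X_3$ and $X_2\leftrightarrow X_4$, and let $\cD_2$ be $\cD_1$
with $X_3\leftrightarrow X_4$ added. Put $\mI=\{X_1\}$ and $\mJ=\{X_3\}$. The two
graphs are $\cI$-Markov equivalent for $\cI=\{\mI,\mJ\}$ and for
$\cI=\{\emptyset,\mI,\mJ\}$. However, $\Twin_{(\mI,\mJ)}(\cD_1)$ and
$\Twin_{(\mI,\mJ)}(\cD_2)$ have different skeletons.
\end{proposition}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[>=Latex,semithick]
\foreach \t in {1,2,3,4}{\node (x\t) at (1.6*\t,0) {$X_{\t}$};}
\draw[->] (x1)--(x2); \draw[->] (x2)--(x3); \draw[->] (x3)--(x4);
\draw[<->] (x1) to[bend left=40] (x2);
\draw[<->] (x1) to[bend left=65] (x3);
\draw[<->] (x2) to[bend right=45] (x4);
\draw[<->,dashed] (x3) to[bend left=45] (x4);
\begin{scope}[xshift=6.8cm]
\foreach \t in {1,2,3,4}{
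  \node (a\t) at (1.9*\t,1.3) {$X_{\t}^{(\mI)}$};
  \node (b\t) at (1.9*\t,-1.3) {$X_{\t}^{(\mJ)}$};}
\node (f) at (4.75,0) {$F$};
\foreach \t in {1,2,3}{\draw[->] (f)--(a\t); \draw[->] (f)--(b\t);}
\draw[->,dashed] (f)--(a4); \draw[->,dashed] (f)--(b4);
\draw[->] (a1)--(a2); \draw[->] (a2)--(a3); \draw[->] (a3)--(a4);
\draw[->] (a2) to[bend left=25] (a4);
\draw[->] (a1) to[bend left=38] (a4);
\draw[->] (b1)--(b2); \draw[->] (b3)--(b4);
\draw[<->] (b2) to[bend right=30] (b4);
\end{scope}
\end{tikzpicture}
\caption{The causal graphs (left) and their original twin augmented MAGs (right).
Dashed edges are present for $\cD_2$ only. The corrected twin contains the dashed
edges for both graphs.}
\label{fig:counter}
\end{figure}

The example locates the error in the earlier proof. Lemma~B.6 of~\cite{zhou}
claims that the union of minimal separating sets for the two copies separates in
both. For $F$ and $X_4$ in $\Twin(\cD_1)$, the minimal sets, in addition to the
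targets, are $\{X_2,X_3\}$ in copy $\mI$ and $\emptyset$ in copy $\mJ$. Their
union opens $F\to X_2^{(\mJ)}\leftrightarrow X_4^{(\mJ)}$.

\section{Conclusion}
\label{sec:conclusion}

The three conditions characterize $\cI$-Markov equivalence under hard
interventions once $F$ is joined to every untargeted variable that has no
invariant conditional (Theorem~\ref{thm:main}). These edges cost no invariance
(Lemma~\ref{lem:splice}), and with them every missing edge has a separating set
that is valid throughout the equivalence class. With the original twin graph the
conditions are sufficient but not necessary (Proposition~\ref{prop:counter}). Our
results concern the characterization only, and we make no claim about the
orientation rules of~\cite{zhou}.

\appendix

\section{Proofs}
\label{app:proofs}

\subsection{Proof for Proposition~\ref{prop:req}}

Since $\mI$-routes avoid $\mI$, it suffices by symmetry to show
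that~\eqref{eq:do} fails if and only if some $\mI$-route enters at a node of
$\mJ\setminus\mI=\mR_\mJ\cup\mW_\mJ$.

\textbf{(If)} Suppose that the route visits $\mW_\mJ$. Its last visit is a
collider, so the walk from there on uses no edge out of $\mW_\mJ$. This walk
violates the second statement in~\eqref{eq:do}.

Otherwise the route begins $F\to R\to$ with $R\in\mR_\mJ$. Keep the part that
starts with its last step of the form $R\to$, $R\in\mR_\mJ$. Any later occurrence
of a node $R'\in\mR_\mJ$ has the form $\leftarrow R'\leftarrow$. Following the
arrows from $R'$ back towards $R\to$, we meet a collider, so
$R'\notin\mR_\mJ(\mW)$. Thus the kept part uses no edge into $\mR_\mJ(\mW)$, and
it violates the first statement.

\textbf{(Only if)} In the second statement the nodes of $\mW_\mJ$ are childless
and not conditioned on. An open walk violating it therefore starts with an edge
into $\mW_\mJ$ and never returns to $\mW_\mJ$. Prefixing $F\to$ gives a route.

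Now take an open walk from $R\in\mR_\mJ$ violating the first statement. If it
starts with $R\to$, prefix $F\to$. If it starts with $R\leftarrow$, then
$R\notin\mR_\mJ(\mW)$. Take a shortest directed path in $\DI$ from $R$ to $\mW$,
ending at $C$, and prefix $F\to R\to\cdots\to C\leftarrow\cdots\leftarrow R$.
\qed

\subsection{Proof for Proposition~\ref{prop:constraints}}
\label{app:constraints}

Equal lists define equal sets of tuples. For the converse, it suffices to show
that each constraint that $\cD$ does not impose is violated by some tuple in
$\cP_\cI(\cD,\mV)$. We use binary variables; Appendix~\ref{app:discussion}
transfers the tuples to other state spaces.

A \emph{model} gives each node of $\cD$ a strictly positive kernel given its
parents. It generates $P_\mI$ by replacing the kernels of $\mI$ with any strictly
positive marginals and summing out $\mL$. Then
$P_\mI(\my\mid\mw,\mi)=P(\my\mid do(\mi),\mw)$ depends on neither the kernels nor
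the marginals of $\mI$. Let $\cH$ be $\DI$ with a new node $F$ pointing into
$\mJ\setminus\mI$. Cutting an open walk at its last visit to $F$ shows that
\begin{equation}\label{eq:H}
(F\indep\mY\mid\mW\cup\mI)_{\cH}\iff\Req_\mI(\mY\mid\mW)\cap\mK=\emptyset .
\end{equation}

\textbf{Generated tuples lie in $\cP_\cI(\cD,\mV)$.} The independences hold by
(F2). Given an invariant query and an assignment $\mv$, let $F$ be a fair bit. In
the experiment on $\mI$, let the nodes of $\mJ\setminus\mI$ follow their kernels
if $F=0$ and take their values in $\mv$ if $F=1$. This distribution factorizes
over $\cH$, and $(\mw,\mi)$ has positive probability under both values of $F$. By
Proposition~\ref{prop:req}, \eqref{eq:H} and (F2),
$P(\my\mid do(\mi),\mw)=P(\my\mid do(\mi,\mj),\mw)$. By symmetry the right side
also equals $P(\my\mid do(\mj),\mw)$.

\textbf{Every other constraint is violated by one of them.} For an independence
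that is not imposed on $P_\mI$, take a positive distribution faithful to $\DI$.
Its kernels form a model in which the nodes of $\mI$ ignore their parents, and
its marginal on $\mV$ can serve as $P_\mI$.

For a query that is not invariant, we may assume by symmetry that both sides
of~\eqref{eq:H} fail. Take a positive distribution $Q$ faithful to $\cH$, and
choose $\mv$ with
\[
Q(\my\mid\mw,\mi,F=0)\neq Q(\my\mid\mw,\mi,F=1).
\]
Setting $F=0$ and $F=1$ in the kernels of $Q$ gives two models on $\cD$ with
different values of $P_\mI(\my\mid\mw,\mi)$. The models differ only in kernels of
nodes of $\mJ$, so they have the same value of $P_\mJ(\my\mid\mw,\mj)$. At least
one of them violates the constraint. \qed

\subsection{Proof for Lemma~\ref{lem:encode}}

In any $\Aug^{\mN}$, conditioning on $F$ blocks every walk through $F$, so (a)
holds there. As in~\eqref{eq:H}, the separations~\eqref{eq:F} hold in
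$\Aug^{\mN}$ exactly when no node of $\mN$ is requisite.
Proposition~\ref{prop:req} and Lemma~\ref{lem:splice} therefore give (b) for
$\mN=\mK$ and $\mN=\mK^*$. By (F3), both properties pass to the MAGs
$\MAG(\Aug^{\mK})$ and $\Twin^*$.

The node $F$ is parentless. It can thus be added to any set separating two other
nodes, and it lies on no directed path between them. So the edges of
$\MAG(\Aug^{\mN})$ away from $F$ do not depend on $\mN$. Also, $\emptyset$
separates $F$ from its non-descendants, so all edges at $F$ point out of $F$. If
$S\notin\mK^*$, both copies of $S$ are separable from $F$ in $\Aug^{\mK}$ and in
$\Aug^{\mK^*}$: use $\emptyset$ if $S\in\mI\cap\mJ$, and (b) otherwise. This
identifies the neighbors of $F$ in $\Twin^*$ and proves the inclusions. Deleting
edges preserves m-separation, so $\Twin$ inherits (a) and (b) from the graphs on
either side of it.

Finally, $\Twin$ is ancestral because $\Twin^*$ is. An inducing path in $\Twin$
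between nodes other than $F$ avoids $F$. It is then inducing in
$\MAG(\Aug^{\mK})$, so its endpoints are adjacent. An inducing path from $F$ to
$S$ has no interior node, since otherwise its last edge would have an arrowhead
at a proper ancestor of $S$. Hence $\Twin$ is a MAG. \qed

\subsection{Proof for Theorem~\ref{thm:main}}

\textbf{(If, in both parts)} By (F4), corresponding twin graphs have the same
m-separations. By Lemma~\ref{lem:encode}, $\cD_1$ and $\cD_2$ impose the same
constraints.

\textbf{(Only if, in part 1)} By Proposition~\ref{prop:constraints}, the graphs
impose the same constraints. Put $\cM_r=\Twin^*_{(\mI,\mJ)}(\cD_r)$ for $r=1,2$.
We claim that two nodes that are non-adjacent in one of these MAGs, say $\cM_1$,
are separated by the same set in both.
\begin{itemize}
\item For nodes in different copies, take $\{F\}$.
\item For nodes in one copy, say $X^{(\mI)}$ and $Y^{(\mI)}$, the part of a
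separating set within that copy separates $X$ and $Y$ in
$(\cD_1)_{\overline{\mI}}$. Add the parentless nodes $\mI\setminus\{X,Y\}$ to it.
This separation gives a constraint imposed by $\cD_1$, hence by $\cD_2$, and
Lemma~\ref{lem:encode}(a) applies to both.
\item For $F$ and a copy of $S$, we have $S\notin\mK^*$. If $S\in\mI\cap\mJ$,
take $\emptyset$. Otherwise some $(S\mid\mW)$ is invariant in $\cD_1$, hence in
$\cD_2$, and Lemma~\ref{lem:encode}(b) applies to both.
\end{itemize}
In particular, the skeletons agree. Now take a path of the form~\eqref{eq:disc}
in both MAGs, with $k\geq0$, and a common separating set $\mC$ for $X$ and $Y$.
In either MAG, induction on $t$ gives $Q_t\in\mC$, since otherwise
$\langle X,Q_1,\dots,Q_t,Y\rangle$ would m-connect. The whole path must then be
blocked at $B$, so $B$ is a collider if and only if $B\notin\mC$. This criterion
is the same in both MAGs, which proves the other two conditions. \qed

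\subsection{Proof for Corollary~\ref{cor:nested}}

By Lemma~\ref{lem:encode}, it suffices to find an invariant query $(S\mid\mW)$
for each $S\in\mV\setminus(\mI\cup\mJ)$ whose copies are not adjacent to $F$ in
$\MAG(\Aug^{\mK})$.

If $\mI\subseteq\mJ$, let $\mW^{(\mI)}$ be the part in copy $\mI$ of a set
separating $F$ from $S^{(\mI)}$. An $\mI$-route entering at $\mK$ would avoid
$\mI$ and hence be open given that set. No $\mJ$-route enters at $\mK$, because
$\mK\subseteq\mJ$.

If there are no latent nodes, let $\mW$ be the parents of $S$. A route stopped at
its first visit to $S$ runs through ancestors of $S$. Its last interior node, if
it had one, would be a non-collider in $\mW$. So only $S$ is requisite. \qed

\subsection{Proof for Proposition~\ref{prop:counter}}

We check that both graphs impose the same constraints for
$\{\emptyset,\mI,\mJ\}$, and hence for $\{\mI,\mJ\}$. Separation and invariance
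hold for sets exactly when they hold for their members, with the conditioning set
fixed. It is therefore enough to consider single nodes. Everything below up to
the last paragraph applies to both graphs.

\textbf{Separations.} Without intervention, every pair of nodes is joined by an
edge or by the inducing path $X_1\to X_2\leftrightarrow X_4$, so there is no
separation. Under $\mI$ the same holds for every pair except $X_1,X_3$. A set
separating these must contain $X_2$. It must then omit $X_4$, because of
$X_1\to X_2\leftrightarrow X_4\leftarrow X_3$, and $\{X_2\}$ does separate them.
Under $\mJ$ the edge $X_3\leftrightarrow X_4$ is cut, so the two graphs have the
same separations.

\textbf{Invariances.} We test~\eqref{eq:F} in $\Aug^{\mK}$, omitting
superscripts. For equal targets every query is invariant.
\begin{itemize}
\item For $(\mI,\mJ)$ there is none. In copy $\mJ$ the path
$F\to X_1\leftrightarrow X_2$ is inducing, which excludes $X_2$. Suppose that
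$(X_4\mid\mW)$ is invariant. In copy $\mI$, the path $F\to X_3\to X_4$ forces
$X_3\in\mW$, and then $F\to X_3\leftarrow X_2\leftrightarrow X_4$ forces
$X_2\in\mW$. Since $X_1\to X_2$, the path
$F\to X_1\leftrightarrow X_2\leftrightarrow X_4$ now connects in copy $\mJ$.
\item For $(\emptyset,\mI)$ there is none. The paths
$F\to X_1\leftrightarrow X_2$, $F\to X_1\leftrightarrow X_3$ and
$F\to X_1\leftrightarrow X_2\leftrightarrow X_4$ are inducing in copy
$\emptyset$.
\item For $(\emptyset,\mJ)$ only copy $\emptyset$ matters, since $\mK=\mJ$. The
inducing path
$F\to X_3\leftrightarrow X_1\leftrightarrow X_2\leftrightarrow X_4$ excludes
$X_4$. For $Y\in\{X_1,X_2\}$, the query $(Y\mid\mW)$ is invariant exactly when
$\mW$ misses $\{X_3,X_4\}$. Indeed, in that case an open walk cannot continue
past $F\to X_3\to X_4$. In the other case $F\to X_3\leftrightarrow X_1$ or
$F\to X_3\leftarrow X_2$ connects $F$ to $Y$.
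\end{itemize}

\textbf{Skeletons.} Take the pair $(\mI,\mJ)$. In $\Aug^{\mK}(\cD_1)$, the set
$\{X_1,X_2,X_3\}^{(\mI)}$ separates $F$ from $X_4^{(\mI)}$, and $\{X_3^{(\mJ)}\}$
separates $F$ from $X_4^{(\mJ)}$. So neither copy of $X_4$ is adjacent to $F$ in
$\Twin(\cD_1)$. In $\Aug^{\mK}(\cD_2)$ the path
$F\to X_3^{(\mI)}\leftrightarrow X_4^{(\mI)}$ is inducing, so both copies are
adjacent to $F$ in $\Twin(\cD_2)$. \qed

\section{Further Discussion}
\label{app:discussion}

\textbf{Values of the targets:} In Definition~\ref{def:markov}, the coordinates
$\mI$ of $P_\mI$ record the values assigned by the experimenter. A target may be
one of the variables tested for independence, and the remaining targets are
conditioned on. The proof in~\cite{zhou} also tests targets in this way. If that
were forbidden, necessity would fail for a trivial reason: with
$\cI=\{\{X\},\{X,Z\}\}$, no constraint could detect an edge $X\to Y$. Requiring
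$\mY$ to avoid $\mI\cup\mJ$ in a query loses nothing. If $\mY$ meets $\mK$, then
\eqref{eq:do} or its mirror image fails, and the members of $\mI\cap\mJ$ have the
same assigned values on both sides.

Sufficiency and the counterexample do not depend on these conventions. In both,
the arguments show that the two graphs have the same invariant queries and agree
on \emph{all} separations among observed nodes in each post-intervention graph.

\textbf{State spaces:} Densities are taken with respect to a product of
$\sigma$-finite measures, and constraints are required almost everywhere where
both sides are defined. We assume only that each observed state space splits into
two parts of positive measure, as it does for real variables and for discrete
variables with at least two values. Let $b(\mv)$ record the part containing each
coordinate, and let $g_X>0$ integrate to one over each part of the state space of
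$X$. Replace each binary $P_\mI$ of Appendix~\ref{app:constraints} by the density
$P_\mI(b(\mv))\prod_{X\in\mV}g_X(x)$. Every conditional density of $\mY$ is then
the binary one multiplied by $\prod_{X\in\mY}g_X(x)$, so the new tuple satisfies
exactly the same constraints as the old one.

\end{document}
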